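# Exact bandwidth conditions for kernel estimators of the mode of reversible ergodic diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the kernel estimator of the mode of the invariant density $f$ of a stationary diffusion $dX_t=\frac12\nabla\log f(X_t)\,dt+dW_t$ in $\mathbb R^d$, $d\ge2$, observed continuously on $[0,T]$. The density is positive and $C^2$, with a unique maximum in the interior of a given compact set. The kernel is Hölder continuous and is positive exactly on a bounded convex set. No rate of mixing is assumed. For deterministic bandwidths $h_T\to0$, we prove that the estimator is consistent in probability if and only if $Th_T^{d-2}\log(1/h_T)\to\infty$. In the plane this condition always holds, so no bandwidth is too small, even when the density estimator is inconsistent. Moreover, for a planar peak of order $p\ge2$, every bandwidth $h\le T^{-1/4}$ gives the rate $T^{-1/(2p)}$, and we prove a matching minimax lower bound. The main tool is a sharp threshold theorem for the thick points of planar Brownian paths, uniform in the bandwidth and in the number of paths.

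**Keywords** Mode · Kernel estimate · Bandwidth · Continuous time processes · Ergodic diffusions · Thick points · Rate of convergence

**Mathematics Subject Classification** 62G05 · 62G20 · 62M05 · 60J55 · 60G70

## 1 Introduction

Since Parzen [17], the standard way to estimate the location of a peak has been to maximise a kernel estimator of the curve. Much of the theory concerns the choice of the bandwidth; see Eddy [12], Romano [20] and Grund and Hall [13] for densities, and Ziegler [25] for regression functions. A good choice depends on the unknown shape of the peak. This led Klemelä [15] and Arias-Castro et al. [3] to procedures that examine many scales.

We first fix the notation. Let $(X_t)$ be a stationary process in $\mathbb R^d$ with marginal density $f$, and let $\Theta$ maximise $f$ over a compact set $\mathcal C$. For a kernel $K$ and a bandwidth $h=h_T$, put

$$\hat f_T(x)=\frac1{Th^d}\int_0^TK\Big(\frac{x-X_t}h\Big)dt,$$

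and let $\hat\Theta_T$ be any measurable maximiser of $\hat f_T$ over $\mathcal C$. Bouzebda and Didi [5] study the regression version of this estimator for ergodic continuous time processes, and regard the density mode as a particular case. They work under the classical conditions

$$h_T\to0\quad\text{and}\quad Th_T^d\to\infty\ \text{ or }\ Th_T^d/\log T\to\infty. \tag{1.1}$$

Irregular paths allow less smoothing than (1.1) suggests; see Bosq [4]. For multivariate diffusions, improved rates for $\hat f_T$ were obtained by Dalalyan and Reiß [9], Strauch [22] and Amorino and Gloter [2], under quantitative ergodicity assumptions. Results for the mode are then deduced from the uniform convergence of $\hat f_T$.

Any argument of this kind needs a lower bound on $h_T$. Indeed, a diffusion in dimension $d\ge2$ misses any given point. If $h_T$ decreases fast enough, then $\hat f_T(\Theta)=0$ with probability tending to one.

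Our aim is to determine how much smoothing the mode itself requires. For reversible diffusions with unit diffusion matrix and $h_T\to0$, under the assumptions of Sect. 2.1, the exact condition is

$$Th_T^{d-2}\log(1/h_T)\to\infty. \tag{1.2}$$

The logarithm is a factor here, whereas it is a divisor in (1.1). For $d=2$ there is no restriction at all. Undersmoothing does not even affect the rate in the plane. The most visited window of arbitrarily small size locates a peak of any order $p\ge2$ at the minimax rate, without knowledge of $p$ and without a logarithmic loss.

For very small $h$, the point $\hat\Theta_T$ is a thick point of the path in the sense of Dembo et al. [10, 11], who found the leading order of the maximal Brownian occupation measure. Rosen [21] used barrier estimates to prove tightness of the centred square root of this maximum, for one planar path stopped on leaving a disc. We need a precision of the same order, uniformly in both $T$ and $h$. Proposition 4.5 provides it, without barrier estimates and without identifying the centring. We know of no earlier result on $\hat\Theta_T$ for diffusions in the range where $\hat f_T$ is inconsistent.

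Several ideas in the proofs come from earlier work. Counting crossings of annuli is the method of [11]. Soft local times are due to Popov and Teixeira [18]; they were used in the plane in [8] and conditionally in [1]. Tightness was derived from exact recursions by Bramson and Zeitouni [6]. Our recursion is only approximate, and we analyse it in the way that Newman [16] proves the straightness of geodesics in first passage percolation.

The paper is organised as follows. Section 2 states the assumptions and the results. Section 3 contains concluding remarks, and Sect. 4 the proofs. The known facts that we use are stated in the Appendix.

## 2 Main results

Let $d\ge2$ and $\mu(dx)=f(x)dx$. We observe on $[0,T]$ the stationary solution of

$$dX_t=\tfrac12\nabla\log f(X_t)\,dt+dW_t, \tag{2.1}$$

where $W$ is a standard Brownian motion. For every positive $C^2$ probability density $f$, this process is nonexplosive, ergodic and reversible with respect to $\mu$.

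Fix a ball $U$ with $\mu(U)>1/2$ that contains every ball of radius $\operatorname{diam}\mathcal C+2$ centred in $\mathcal C$. Set

$$\mathcal A_T=\Big\{\int_0^T1_U(X_t)\,dt\ge T/2\Big\}.$$

The ergodic theorem gives $\mathbb P(\mathcal A_T^c)\to0$. Markov's inequality gives $\mathbb P(\mathcal A_T^c)\le2\mu(U^c)$ for every $T$.

### 2.1 Assumptions

**(A.1)** The kernel $K$ is a probability density, Hölder continuous of order $\gamma\in(0,1]$. The set $\{K>0\}$ is convex and lies in the unit ball.

**(A.2)** The density $f$ is positive and $C^2$ on $\mathbb R^d$. It has a unique maximiser $\Theta$ over $\mathcal C$, and $\Theta$ is an interior point of $\mathcal C$.

**(A.3)** There are $p\ge2$ and $c_1,c_2>0$ such that, for $x\in\mathcal C$,

$$f(\Theta)-f(x)\ge c_1|x-\Theta|^p,\qquad\|D^2f(x)\|\le c_2|x-\Theta|^{p-2}.$$

### Comments on hypotheses

Condition (A.1) covers the usual continuous kernels with compact support. Convexity serves only to exclude ties. Condition (A.2) does not restrict the tails of $f$, so no spectral gap or rate of mixing is available. Condition (A.3) is needed only for the rates. It holds with $p=2$ whenever $D^2f(\Theta)$ is nonsingular. The planar density proportional to $(1+|x|^4)^{-1}$ is an example with $p=4$.

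### 2.2 Theoretical properties

#### 2.2.1 Consistency

**Theorem 2.1** *Let $X$ solve (2.1) with $d\ge2$. Assume (A.1) and (A.2), and let $h_T\to0$ be deterministic. Then $\hat\Theta_T\to\Theta$ in probability if and only if (1.2) holds. In particular, for $d=2$ the estimator is consistent for every such $h_T$.*

#### 2.2.2 Rate of convergence in the plane

**Theorem 2.2** *Let $d=2$ and assume (A.1)–(A.3). There are $C$ and $T_0$ such that, for all $T\ge T_0$ and $u\ge1$,*

$$\sup_{0<h\le T^{-1/4}}\mathbb P\big(|\hat\Theta_T-\Theta|>uT^{-1/(2p)}\big)\le Cu^{-p/2}+\mathbb P(\mathcal A_T^c).$$

*Thus, for every deterministic $h_T\le T^{-1/4}$,*

$$|\hat\Theta_T-\Theta|=O_{\mathbb P}(T^{-1/(2p)}),\qquad f(\Theta)-f(\hat\Theta_T)=O_{\mathbb P}(T^{-1/2}).$$

**Theorem 2.3** *Let $d=2$ and let $f$ satisfy (A.2) and (A.3). There are $c>0$ and densities $f_T$ satisfying (A.2) and (A.3), with the same $p$ and with constants independent of $T$, such that every estimator $\tilde\Theta_T$ obeys*

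$$\liminf_{T\to\infty}\max_{g\in\{f,f_T\}}\mathbb P_g\big(|\tilde\Theta_T-\Theta(g)|\ge cT^{-1/(2p)}\big)>0.$$

The proofs are given in Sect. 4.

**Remark 2.4** The constants in Theorem 2.2 depend on $f$ only through $p$, $c_1$, $c_2$, $U$, the distance from $\Theta$ to $\partial\mathcal C$, and bounds on $U$ for $1/f$ and for the derivatives of $f$ of order at most two. Since $\mathbb P(\mathcal A_T^c)\le2\mu(U^c)$, the rate is uniform over tight families with uniform local bounds. The densities $f_T$ constructed for Theorem 2.3 form such a family. The rate is minimax in this sense. No claim is made about classes with more derivatives.

## 3 Concluding remarks

For the diffusions (2.1), the mode can be estimated with less smoothing than the density, and in the plane with arbitrarily little. The results concern the density mode, continuous observation, deterministic bandwidths and convergence in probability. They do not cover the regression mode or general ergodic processes.

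We have not identified the limit law. For $d=p=2$ and $h_T=o(T^{-1/4})$, we conjecture that $T^{1/4}(\hat\Theta_T-\Theta)$ converges to a point sampled from a critical multiplicative chaos measure with a Gaussian weight. Such a result would be a step towards confidence regions that need no bandwidth selection.

## 4 Proofs

Constants $c,C$ may change from line to line, and never depend on $T$ or $h$. The stationary process is taken to start at time $-1$. Facts (F1)–(F5) are stated in the Appendix.

### 4.1 Preliminary lemmas

For a ball $B$ and a time interval $\mathcal I$, put $Z_B(\mathcal I)=\mu(B)^{-1}\int_{\mathcal I}1_B(X_t)dt$. Note that $Z_U(\mathcal I)\le2|\mathcal I|$, and that $Z_U([0,T])/T\to1$ almost surely.

**Lemma 4.1** *Let $B'\subset B\subset U$ be balls with radii $\rho'$ and $\rho$, and let $q$ be bounded and vanish outside $B$. Then*

$$\Big\|\int_{\mathcal I}q(X_t)dt-\mu(q)Z_B(\mathcal I)\Big\|_2\le C\|q\|_\infty\rho^{1+d/2}|\mathcal I|^{1/2}, \tag{4.1}$$

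$$\|Z_{B'}(\mathcal I)-Z_B(\mathcal I)\|_2\le C|\mathcal I|^{1/2}\begin{cases}\log(2\rho/\rho'),&d=2,\\(\rho')^{1-d/2},&d\ge3.\end{cases} \tag{4.2}$$

**Proof of Lemma 4.1** The function $\tilde q=q-\mu(q)1_B/\mu(B)$ has mean zero and vanishes outside $B$. Poincaré's inequality on $B$ gives $|\mu(\tilde qu)|\le C\|q\|_\infty\rho^{1+d/2}\|\nabla u\|_{L^2(\mu)}$. Hence (4.1) follows from (F1).

If $\rho'\ge\rho/2$, taking $q=1_{B'}/\mu(B')$ gives (4.2). In general, sum along a chain of nested balls with doubling radii. □

**Lemma 4.2** *Under (A.1) and (A.2), if $T^{-1/(2d)}\le h_T\to0$, then $\hat\Theta_T\to\Theta$ in probability.*

**Proof of Lemma 4.2** Take $\mathcal I=[0,T]$. By Lemma 4.1, both $\hat f_T(x)-\mathbb E[\hat f_T(x)]Z_U/T$ and $(Z_{B(x,2h)}-Z_U)/T$ have second moment at most $Ch^{2-d}(\log T)^2/T$. Since $h^{2-2d}/T\le T^{-1/d}$, both tend to zero in probability, uniformly on an $\varepsilon h$-net of $\mathcal C$.

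Within distance $\varepsilon h$ of a net point $x$, the function $\hat f_T$ varies by at most $C\varepsilon^\gamma Z_{B(x,2h)}/T$. Hence $\sup_{\mathcal C}|\hat f_T-f|\to0$ in probability. □

Fix $\kappa>1$, with $\kappa=e$ when $d=2$. A *crossing* of $D=B(o,\rho)$ is a piece of path from a visit to $\partial B(o,\rho/\kappa)$ until the next visit to $\partial D$. Each crossing starts at the first such visit after the preceding one has ended. For $X$, we count crossings from the first time $t\ge-1$ at which $X_t\notin D$. This time is negative, except with probability $Ce^{-c/\rho^2}$.

Consider finitely many balls with disjoint closures. By the strong Markov property, their crossings are independent given the remaining pieces of the path. The conditional law of a crossing depends only on its endpoints $x,y$. Call it $Q_{x,y}$ for Brownian motion and $Q^X_{x,y}$ for $X$. Girsanov's formula gives

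$$\frac{dQ^X_{x,y}}{dQ_{x,y}}\propto\exp\Big(-\int_0^\tau V(W_t)dt\Big),\qquad V=\frac{\Delta\sqrt f}{2\sqrt f}, \tag{4.3}$$

where $\tau$ is the duration. By (F3), $\tau/\rho^2$ has a uniformly bounded exponential moment under both laws when $\rho$ is small.

The *trace* of a crossing is its part between the first and last visits to $\bar B(o,\rho/\kappa^2)$. Let $Q$ be its law for a Brownian crossing with uniform starting point. By the last exit decomposition, its density under $Q_{x,y}$ with respect to $Q$, at a nonempty trace with endpoints $z,w$, is

$$\varphi_{x,y}(z,w)=\frac{H(x,z)H'(w,y)}{P(x,y)}. \tag{4.4}$$

Here $H(x,\cdot)$ is the density of the first visit given that there is one, $H'(w,\cdot)$ is that of the exit point given the last visit, and $P$ is the Poisson kernel. These densities refer to uniform probability measures. They are smooth and positive, and for $d\ge3$ they tend to $1$ uniformly as $\kappa\to\infty$.

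For a function $F(x,y)$, let $\bar F$ be its mean for a Brownian crossing with uniform start. For each $z,w$, this mean equals $1$ for (4.4). Let $\mathrm{cap}\asymp\rho^{d-2}$ be the capacity of $B(o,\rho/\kappa)$ relative to $D$, for the generator $\frac12\Delta$. When $d=2$, $\mathrm{cap}=\pi$.

**Lemma 4.3** *Let $D\subset U$ have small radius, with $T\rho^{d-2}\ge1$, and put $\eta=\rho\sup_D|\nabla f|$. Let $(x_k,y_k)_{k\le N}$ be the endpoints of the crossings of $X$ that start in an interval $\mathcal I\subset[-1,2T]$. If $F$ is smooth, then*

$$\Big|\sum_{k\le N}F(x_k,y_k)-\bar F\,\mathrm{cap}\,f(o)Z_D(\mathcal I)\Big|\le C\eta\big(\rho^{d-2}Z_D(\mathcal I)+N\big)+\Xi,$$

*where $\|\Xi\|_2\le C(T\rho^{d-2})^{1/2}$. The constant depends on $F$ only through its $C^3$ norm after rescaling $D$ to the unit ball.*

**Proof of Lemma 4.3** Put $F_1(x)=\int F(x,y)P(x,y)dy$. Let $u$ be harmonic in the annulus $\rho/\kappa<|x-o|<\rho$, with boundary values $F_1$ on the inner sphere and $0$ on the outer one. Let $\chi$ be a radial cutoff, equal to $1$ near the inner sphere and to $0$ near the outer one. The function

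$$q=\tfrac12\Delta(\chi u)=\tfrac12\Delta((\chi-1)u)$$

is supported in the annulus, and $|q|\le C\rho^{-2}$. Green's formula gives $\int q=\bar F\,\mathrm{cap}$.

Consider the process equal to $((\chi-1)u)(X_t)$ during crossings and to $(\chi u)(X_t)$ between them, both functions being extended by zero. It is bounded. Its only jumps are $-F_1(x_k)$, at the starts of the crossings. Itô's formula therefore writes $\sum_kF_1(x_k)$ as $\int_{\mathcal I}q(X_t)dt$ plus three terms:

- a drift term bounded by $C\eta\rho^{d-2}Z_D(\mathcal I)$;
- a martingale with second moment at most $CT\rho^{d-2}$;
- a term bounded in $L^2$, which accounts for the endpoints of $\mathcal I$ and the initial exit from $D$.

Apply (4.1) to $q$, and note that $\mu(q)=\bar F\,\mathrm{cap}\,f(o)+O(\eta\rho^{d-2})$. This proves the claim for $\sum_kF_1(x_k)$. The case $F=1$ also gives $\mathbb EN\le CT\rho^{d-2}$.

Let $F_1^X$ be defined like $F_1$, using the exit law of $X$. Girsanov's formula and Pinsker's inequality give $|F_1^X-F_1|\le C\eta$. Finally, $\sum_k(F(x_k,y_k)-F_1^X(x_k))$ is a martingale transform with second moment at most $C\,\mathbb EN$. □

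For a collection of paths $\omega$, write

$$\mathcal L(y)=\sum_\omega\int h^{-d}K\big((y-\omega_t)/h\big)dt.$$

**Lemma 4.4** *Let $A$ be compact. Consider a finite or Poisson number of independent Brownian paths, stopped, if at all, at distance greater than $h$ from $A$. Then the law of $\max_A\mathcal L$ has no atom in $(0,\infty)$.*

**Proof of Lemma 4.4** Run the paths one after another. Suppose that the running maximum first reaches $s>0$ at a point $y$. The current position then lies in the closure of the open convex set $\{K((y-\cdot)/h)>0\}$. By the strong Markov property and the cone condition, the path enters this set immediately. So the final maximum exceeds $s$ almost surely. □

### 4.2 A sharp threshold for planar thick points

In this subsection $d=2$, all paths are Brownian, and constants depend only on $K$. Fix $h>0$ and a level $s>0$. For $D=B(o,\rho)$ with $\rho=100he^\ell$, $\ell\ge0$, define the *core* $D^\circ=\bar B(o,\rho/100)$ and the event

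$$E(D)=\Big\{\max_{D^\circ}\mathcal L\ge s\Big\}.$$

Start a Poisson number, with mean $a^2$, of paths uniformly on $\partial B(o,\rho/e)$, and stop them on $\partial D$. Let $g_\ell(a)$ be the probability of $E(D)$, with $g_\ell(a)=0$ for $a\le0$. Put $I_\ell(a)=-\log g_\ell(a)$.

**Proposition 4.5** *There are $j_0,J_0,C_0$, depending only on $K$, such that for all $h,s>0$, $\ell\ge j_0$, $a\ge1$ and $J\ge J_0$,*

$$g_\ell(a)\ge e^{-J}\quad\Longrightarrow\quad g_\ell(a+C_0J)\ge1-e^{-J}.$$

The proof needs three lemmas. A *chart* of $D$ is a Möbius map onto the unit disc that sends $B(o,\rho/50)$ into $\{|z|\le e^{-2}\}$. Crossings and traces can be defined in any chart, using the circles of radii $1$, $e^{-1}$ and $e^{-2}$. Formula (4.4) is unchanged, by conformal invariance. By (F2), $g_\ell(a)$ is in every chart the probability of $E(D)$ for a Poisson process of traces with intensity $a^2Q$.

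For a list $\mathbf e=(x_k,y_k)_{k\le n}$ of endpoints, put $S_{\mathbf e}=\sum_k\varphi_{x_k,y_k}$. Let $\mathsf p(\mathbf e)$ be the probability of $E(D)$ for independent crossings with these endpoints. We write $\epsilon_t$ for a quantity of the form $Ce^{-ct^2}$.

We use two elementary facts. For a smooth function $G$ on a product of two circles,

$$\sup|G|\le C\sum_{\beta\in\{0,1\}^2}\int|\partial^\beta G|. \tag{4.5}$$

For $x,y\ge0$,

$$|\sqrt x-\sqrt y|>t\quad\Longrightarrow\quad|x-y|>(t\sqrt y+t^2)/2. \tag{4.6}$$

**Lemma 4.6** *For every list $\mathbf e$ and every $t>0$,*

$$g_\ell\big(\sqrt{\min S_{\mathbf e}}-t\big)-\epsilon_t\le\mathsf p(\mathbf e)\le g_\ell\big(\sqrt{\max S_{\mathbf e}}+t\big)+\epsilon_t.$$

**Proof of Lemma 4.6** By (F4), the traces are the points of a Poisson process lying under the graph of $G=\sum_k\xi_k\varphi_{x_k,y_k}$, where the $\xi_k$ are independent standard exponential variables. Bernstein's inequality, (4.5) and Minkowski's inequality give

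$$\big\|\sup|G-S_{\mathbf e}|\big\|_r\le C(\sqrt{rn}+r),\qquad r\ge1.$$

Since $S_{\mathbf e}\ge cn$, taking $r=ct^2$ and using (4.6) shows that $\sup|\sqrt G-\sqrt{S_{\mathbf e}}|\le t$ with probability at least $1-\epsilon_t$. The claim follows because $E(D)$ is increasing. □

A *$j$-subdisc* of $D$ is a disc of radius $\rho e^{-j}$ centred in $D^\circ$. Choose $j_0$ large and let $j_0\le j\le\ell$. Then $D^\circ$ is covered by $Ce^{2j}$ cores of $j$-subdiscs. It also contains between $ce^{2j}$ and $e^{2j}$ such subdiscs with disjoint closures.

Given a $j$-subdisc $D'$, take a Möbius map from $D$ onto the unit disc that makes $D'$ concentric. The image of $D'$ has radius $e^{1-m}$, with $j\le m\le j+2$. The distortion on $D'$ is $1+O(e^{-j})$, so a dilation of this map is a chart of $D'$. We use this chart.

In the Poisson system defining $g_\ell(a)$, let $\mathsf p'$ be the conditional probability of $E(D')$ given the endpoints of the crossings of $D'$. For subdiscs with disjoint closures, the events $E(D')$ are conditionally independent given all their endpoints, with these probabilities.

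**Lemma 4.7** *There is a random variable $\mathcal R\ge0$ such that, for each $t>0$, with probability at least $1-\epsilon_t$,*

$$g_{\ell-j}(\mathcal R-t)-\epsilon_t\le\mathsf p'\le g_{\ell-j}(\mathcal R+t)+\epsilon_t. \tag{4.7}$$

*For $z\ge0$,*

$$\mathbb P(\mathcal R\ge a+z)\le e^{-z^2/m},\qquad\mathbb P(\mathcal R\le a-z)\le e^{-z^2/m}. \tag{4.8}$$

*If $a\ge1$ and $0\le z\le6m$, then*

$$\mathbb P(\mathcal R\ge a+z)\ge cm^{-2}e^{-z^2/m}. \tag{4.9}$$

**Proof of Lemma 4.7** Work in the concentric picture. By (F2), a Poisson number of paths, with mean $a^2/m$, reach the circle of radius $e^{-m}$, and they do so at uniform points. Each makes a geometric number of crossings, with mean $m$. Let $N$ be the total number of crossings and $\mathbf e$ the list of their endpoints. Let $\mathcal R^2$ be a sum of $N$ further independent standard exponential variables. Then

$$\mathbb Ee^{\theta\mathcal R^2}=\exp\frac{a^2\theta}{1-m\theta},\qquad\theta<1/m.$$

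Chernoff's bound at the level $b^2$, with $1-m\theta=a/b$, gives (4.8). On $(0,\infty)$, the density of $\mathcal R$ is

$$\frac{2a}me^{-(a^2+b^2)/m}\,\mathrm I_1(2ab/m).$$

The Bessel function satisfies $\mathrm I_1(x)\ge cx(1+x)^{-3/2}e^x$. So the density is at least $cm^{-2}e^{-(b-a)^2/m}$ for $1\le a\le b\le a+7m$. Integration over $[a+z,a+z+1]$ gives (4.9).

Now condition on the number of crossings of each path. By rotation invariance, the arguments of $x_1,y_1,x_2,\dots$ form a random walk on the circle with uniform start and independent increments. The increments from $x_k$ to $y_k$ have density $P\ge c$, so the walk forgets its past geometrically fast. For bounded $F$, the sum $\sum_kF(x_k,y_k)$ therefore has mean $N\bar F$, and its Doob martingale has increments bounded by $C\|F\|_\infty$.

Apply Azuma's inequality to the derivatives of (4.4), and then (4.5). This gives $\|\sup|S_{\mathbf e}-N|\|_r\le C\sqrt{rN}$ conditionally. Thus $\sup|\sqrt{S_{\mathbf e}}-\sqrt N|\le t/3$ with probability at least $1-\epsilon_t$. By (4.6) and Bernstein's inequality, the same holds for $|\mathcal R-\sqrt N|$. Lemma 4.6 now gives (4.7). □

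**Lemma 4.8** *The following hold for all sufficiently large $j$. In (a)–(c), assume $j\le\ell$.*

*(a) If $I_\ell(a)\le4j$, there is $v\in[0,4]$ with*
$$I_{\ell-j}(a+vj)+(v^2-2)j\le I_\ell(a)+Cj^{4/5}.$$

*(b) If $a\ge1$, $v\in[0,5]$ and $I_{\ell-j}(a+vj)\le6j$, then*
$$I_\ell(a)\le\big[I_{\ell-j}(a+vj)+(v^2-2)j\big]_++Cj^{4/5}.$$

*(c) If $I_{\ell-j}(a)\le1.9j$, then $g_\ell(a+3j)\ge1-e^{-j}$.*

*(d) If $j_0\le i\le\min(j,\ell)$, then*
$$g_\ell(a+3j)\ge g_{\ell-i}(a)-e^{-2j},\qquad g_\ell(a)\le Ce^{2j}g_{\ell-i}(a+3j)+Ce^{-2j}.$$

*(e) If $I_0(a)\le4j$, then $g_0(a+j^{3/5})\ge1-e^{-2j}$.*

**Proof of Lemma 4.8** In (a) and (b), take $t=j^{3/5}$. Then $\epsilon_t$ is smaller than every fixed power of $e^{-j}$.

(a) A union bound and (4.7) give, for some $j$-subdisc,

$$g_\ell(a)\le Ce^{2j}\big(\mathbb E\,g_{\ell-j}(\mathcal R+t)+2\epsilon_t\big).$$

The event $\mathcal R>a+3j$ has probability at most $e^{-8j}$. Its contribution is negligible compared with $g_\ell(a)\ge e^{-4j}$. Split the rest according to $k=\lceil(\mathcal R-a)_+\rceil$. For some $k\le3j+1$,

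$$g_\ell(a)\le Cj\,e^{2j}e^{-(k-1)_+^2/(j+2)}g_{\ell-j}(a+k+t).$$

Take $v=(k+t)/j$.

(b) Put $n=\lceil j^{1/5}\rceil$ and $i=j/n$. Suppose that $b\ge1$ and $I_{\ell'}(b+vi)\le30j$. In the system defining $g_{\ell'+i}(b)$, take the disjoint $i$-subdiscs described above, with conditional probabilities $\mathsf p'_k$. There are at most $e^{2i}$ of them, so

$$1-\prod_k(1-\mathsf p'_k)\ge\frac12\sum_k\min(\mathsf p'_k,e^{-2i}).$$

By (4.7) and (4.9), each $\mathsf p'_k$ is at least $g_{\ell'}(b+vi)/2$ with probability at least $e^{-v^2i-Ct}$. Taking expectations gives

$$I_{\ell'+i}(b)\le\max\{I_{\ell'}(b+vi),2i\}+(v^2-2)i+Ct.$$

Iterate this inequality, starting from $\ell'=\ell-j$ and $b+vi=a+vj$. After $k\le n$ steps, the bound is

$$\big[I_{\ell-j}(a+vj)+k(v^2-2)i\big]_++2i+kCt.$$

This stays below $30j$, so every step is allowed. Take $k=n$.

(c) Use the disjoint $j$-subdiscs, in the system with parameter $a+3j$, and take $t=j$. By (4.8), all their variables $\mathcal R$ exceed $a+j$, except with probability $Ce^{-2j}$. By (4.7), all the conditional probabilities are then at least $e^{-1.9j}/2$, apart from a negligible event. The conditional probability that $E(D)$ fails is at most $\exp(-ce^{0.1j})$.

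(d) Use (4.7) with $t=j$ and (4.8) with $z=2j$, noting that $e^{-4j^2/m}\le Ce^{-4j}$. The concentric $i$-subdisc gives the first bound. A covering gives the second.

(e) For $\ell=0$ and $y\in D^\circ$, $\mathcal L(y)$ is a compound Poisson variable with mean $a^2/\pi$. A path of duration $\tau$ contributes at most $C\tau/h^2$ to $\mathcal L(y)$, and at most $C|(y-y')/h|^\gamma\tau/h^2$ to $|\mathcal L(y)-\mathcal L(y')|$. Bernstein's inequality and dyadic chaining give

$$\Big\|\sup_{D^\circ}|\pi\mathcal L-a^2|\Big\|_r\le C(a\sqrt r+r),\qquad r\ge4/\gamma.$$

Put $a_*=\sqrt{\pi s}$. By (4.6), $g_0(a_*-z)\le\epsilon_z$ and $g_0(a_*+z)\ge1-\epsilon_z$. Thus $I_0(a)\le4j$ implies $a\ge a_*-C\sqrt j$, and (e) follows. □

**Proof of Proposition 4.5** Suppose first that $\ell<J$. The second bound in (d) gives $g_0(a+3J)\ge e^{-4J}$. Then (e) and the first bound in (d) give $g_\ell(a+7J)\ge1-2e^{-2J}$.

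Now let $\ell\ge J$. Write $\ell=(2^n-1)j$ with $n\ge1$ and $J\le j\le3J$. Put

$$j_k=2^kj,\qquad\ell_k=\ell-(2^k-1)j.$$

We follow a nearly optimal route through these scales, and show that its slope is almost constant.

Starting from $a_0=a$, apply (a) repeatedly. This gives $a_{k+1}=a_k+v_kj_k$ such that $u_k=I_{\ell_k}(a_k)$ satisfies

$$u_{k+1}+(v_k^2-2)j_k\le u_k+Cj_k^{4/5},\qquad0\le k<n. \tag{4.10}$$

Indeed, $u_0\le j$, and (4.10) gives $u_k\le3j_k$ by induction, so (a) applies at every step.

Increase $a_n$ by $j_n^{3/5}$. By (e), we now have $u_n\le1$. Also $v_k\le5$ for all $k$, and (4.10) remains true with a larger $C$. Let $k_*\le n$ be the first $k\ge1$ with $u_k\le j_k/10$.

If $k_*=1$, then $u_1\le j/5$, and (c) gives $g_\ell(a+8j)\ge1-e^{-j}$.

Suppose that $k_*\ge2$. For $k=k_*-1$, part (b) gives

$$j_k/10<u_k\le\big[j_k/5+(v_k^2-2)j_k\big]_++Cj_k^{4/5}.$$

Hence $v_{k_*-1}^2\ge1.8$.

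For $1\le k\le k_*-2$, apply (b) to the two steps from $k$ to $k+2$ taken together. Their length is $3j_k$, and their mean slope $\bar v=(v_k+2v_{k+1})/3$ satisfies

$$3\bar v^2=v_k^2+2v_{k+1}^2-\tfrac23(v_k-v_{k+1})^2.$$

Using (4.10) twice, we obtain

$$u_k\le\big[u_k-\tfrac23(v_k-v_{k+1})^2j_k+Cj_k^{4/5}\big]_++Cj_k^{4/5}.$$

Since $u_k>j_k/10$, the bracket is positive. Therefore $|v_k-v_{k+1}|\le Cj_k^{-1/10}$. These differences sum to at most $Cj^{-1/10}$, whatever the value of $n$. So $v_1\ge1$ when $J_0$ is large.

The first two instances of (4.10) now give

$$u_2\le j+2j+2j+Cj^{4/5}\le1.9\cdot3j.$$

Part (c), applied with $3j$, gives $g_\ell(a_2+9j)\ge1-e^{-3j}$. Since $a_2\le a+15j$, the proposition holds with $C_0=72$. □

### 4.3 The planar diffusion

**Lemma 4.9** *Let $d=2$ and $h\le T^{-1/4}$, and fix $M$. Let $D_0=B(\Theta,\rho_0)$ and $D=B(o,\rho)$ have disjoint closures, with $o\in\mathcal C$. Let $0<\Gamma\le\sqrt T(f(\Theta)-f(o))$. Assume that*

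$$100e^{j_0}T^{-1/4}\le\rho\le e^{-j_0}\rho_0,\qquad\rho_0\le MT^{-1/M},\qquad\operatorname{diam}(D\cup D_0)\le M\rho\sqrt\Gamma.$$

*Assume also that on each of the two discs, with $\varrho$ its radius,*

$$\varrho^2|V|\le MT^{-1/2},\qquad\varrho|\nabla f|\le M\sqrt{\Gamma/T}.$$

*Then*

$$\mathbb P\Big(\mathcal A_T,\ \max_{D^\circ}\hat f_T\ge\max_{D_0^\circ}\hat f_T\Big)\le C\Gamma^{-3/2}.$$

**Proof of Lemma 4.9** We may assume that $\Gamma$ is large. We work on $\mathcal A_T$ and discard events of probability $O(\Gamma^{-3/2})$. Since $\Gamma\le C\sqrt T$, these include events of probability $O((\log T)^2/T)$.

*Step 1: the endpoints.* Put

$$\mathcal I^-=[2\sqrt T,T-3\sqrt T],\qquad\mathcal I^+=[-1,T+2\sqrt T],\qquad Z=Z_{D_0}(\mathcal I^-).$$

Comparison with $U$ through (4.2) lets us assume that $Z\ge T/3$ and $Z_D(\mathcal I^+)+Z_{D_0}(\mathcal I^+)\le CT$. It also gives $\|Z_{D_0}(\mathcal I^+)-Z\|_2\le C\sqrt T$. Comparing both discs with a ball of radius at most $M\rho\sqrt\Gamma$ that contains them, we get

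$$\|Z_D(\mathcal I^+)-Z\|_2\le C\sqrt T\log\Gamma.$$

By Lemma 4.3 with $F=1$, we may assume that fewer than $k_1=\lceil C_1T\rceil$ crossings of the two discs start in $\mathcal I^+$.

Let $S^-$ be the sum of the functions (4.4) over the crossings of $D_0$ starting in $\mathcal I^-$. Define $S^+$ in the same way for $D$ and $\mathcal I^+$. Apply Lemma 4.3 to $F=\partial^\beta_{z,w}\varphi$, for which $\bar F=1$ if $\beta=0$ and $\bar F=0$ otherwise. Then use (4.5) and Chebyshev's inequality. For any fixed $\varepsilon>0$, we may assume that

$$\sup|S^--\pi f(\Theta)Z|+\sup|S^+-\pi f(o)Z|\le C\sqrt{\Gamma T}+\varepsilon\Gamma\sqrt T.$$

Now $(f(\Theta)-f(o))Z\ge\Gamma\sqrt T/3$ and $S^\pm\le CT$. Hence

$$\sqrt{\min S^-}-\sqrt{\max S^+}\ge c_3\Gamma. \tag{4.11}$$

*Step 2: the time constraint.* Let $\mathcal G$ be generated by the pieces of path outside the crossings of the two discs. Let $\sigma_k$ be the starting time of the $k$th crossing of either disc. Define $\bar\sigma_k$ by replacing the durations of the preceding crossings by their conditional means given $\mathcal G$.

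By Bernstein's inequality, except with probability $CTe^{-c/\rho_0^2}$, the first $k_1$ crossings last at most one time unit each and satisfy $|\sigma_k-\bar\sigma_k|\le\sqrt T$. Among these crossings, select two $\mathcal G$-measurable lists:

- $\mathbf e_0$ consists of those of $D_0$ with $\sqrt T\le\bar\sigma_k\le T-2\sqrt T$;
- $\mathbf e$ consists of those of $D$ with $\bar\sigma_k\le T+\sqrt T$.

The crossings in $\mathbf e_0$ take place within $[0,T]$, and include all those counted in $S^-$. The crossings in $\mathbf e$ are all counted in $S^+$, and include every crossing of $D$ that meets $[0,T]$. By (4.11), the variables $b=\sqrt{\min S_{\mathbf e_0}}$ and $b'=\sqrt{\max S_{\mathbf e}}$ satisfy $b-b'\ge c_3\Gamma$.

*Step 3: the maxima.* Condition on $\mathcal G$, on the event $b-b'\ge c_3\Gamma$. Put $J=c_3\Gamma/(C_0+5)$. Write $\rho_0=100he^\ell$ and $\rho=100he^{\ell'}$. Then $\ell'\ge j_0$ and $j_0\le\ell-\ell'\le J$.

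By Lemma 4.4, we can choose a $\mathcal G$-measurable level $s$ with $g_{\ell'}(b'+J)=e^{-J}$. Proposition 4.5 and Lemma 4.8(d) give $g_\ell(b-J)\ge1-2e^{-J}$.

Suppose for the moment that the crossings are Brownian. By Lemma 4.6, with conditional probability at least $1-Ce^{-J}$, those in $\mathbf e_0$ produce $E(D_0)$ and those in $\mathbf e$ do not produce $E(D)$.

For the diffusion, $|\int_0^\tau V|\le MT^{-1/2}\tau/\varrho^2$ on each crossing. By (F3), each density (4.3) has second moment at most $1+C/T$. The product of at most $k_1$ of them therefore has bounded second moment. By the Cauchy–Schwarz inequality, the same conclusion holds for $X$ with conditional probability at least $1-Ce^{-J/2}$. By Step 2, this conclusion implies

$$\max_{D^\circ}\hat f_T<s/T\le\max_{D_0^\circ}\hat f_T.\qquad\square$$

**Proof of Theorem 2.1 for $d=2$** By Lemma 4.2 and a subsequence argument, we may assume $h\le T^{-1/4}$. Fix $\delta>0$. Take $\rho=100e^{j_0}T^{-1/4}$ and $\rho_0=e^{j_0}\rho$. Cover $\mathcal C\setminus B(\Theta,\delta)$ by $C\sqrt T$ cores centred in this set.

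Lemma 4.9 applies to each of them with $\Gamma=c_\delta\sqrt T$. Since $D_0^\circ\subset\mathcal C$ for large $T$,

$$\mathbb P(|\hat\Theta_T-\Theta|\ge\delta)\le\mathbb P(\mathcal A_T^c)+C_\delta T^{-1/4}.\qquad\square$$

**Proof of Theorem 2.2** By (A.2) and (A.3), on $U$ we have $|\nabla f(x)|\le C|x-\Theta|^{p-1}$ and $|V(x)|\le C|x-\Theta|^{p-2}$. Put $r=T^{-1/(2p)}$. We may assume that $u$ is large.

For $\zeta=2^ku$, $k\ge0$, consider the shell $\{x\in\mathcal C:\zeta r\le|x-\Theta|\le2\zeta r\}$, if it is nonempty. For discs centred in it, take

$$\rho=Ar\zeta^{1-p/2}=AT^{-1/4}(\zeta r)^{1-p/2},\qquad\rho_0=e^{j_0}Ar,\qquad\Gamma=c_1\zeta^p.$$

Since $\zeta r\le\operatorname{diam}\mathcal C$, a fixed large $A$ ensures $\rho\ge100e^{j_0}T^{-1/4}$. On both discs, $\varrho^2|V|\le Cr^p$ and $\varrho|\nabla f|\le Cr^p\zeta^{p/2}$. Also $\operatorname{diam}(D\cup D_0)\le C\rho\zeta^{p/2}$. Thus Lemma 4.9 applies with a fixed $M$.

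The shell is covered by $C\zeta^p$ cores. Therefore

$$\mathbb P(\mathcal A_T,\ |\hat\Theta_T-\Theta|>ur)\le C\sum_{k\ge0}(2^ku)^{p-3p/2}\le Cu^{-p/2}.$$

The last assertion follows from $f(\Theta)-f(x)\le C|x-\Theta|^p$. □

**Proof of Theorem 2.3** Keep $r=T^{-1/(2p)}$. Let $\chi$ be smooth, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. For a small fixed $\varepsilon$ and a unit vector $e_1$, put

$$\Psi(x)=x+\varepsilon r\chi\big((x-\Theta)/r\big)e_1.$$

This is a diffeomorphism with bounded distortion. Let $f_T$ be proportional to $f\circ\Psi$. The normalising constant is $1+O(r^{p+2})$, and the mode is $\Theta'=\Theta-\varepsilon re_1$.

We have $|\Psi(x)-\Theta|\asymp|x-\Theta'|$. Also, $D^2\Psi$ is $O(1/r)$ and vanishes unless $|x-\Theta'|\asymp r$. So (A.3) holds uniformly in $T$.

The gradient of $\log(f/f_T)$ is $O(r^{p-1})$ and vanishes outside $B(\Theta,2r)$. The Kullback–Leibler divergence between the two laws of the path is therefore

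$$\int f\log\frac f{f_T}+\frac T8\int\Big|\nabla\log\frac f{f_T}\Big|^2f\le C+CTr^{2p}\le C.$$

Two laws with divergence at most $C$ cannot be tested with both errors below $e^{-C}/4$ [24, Theorem 2.2]. Take $c=\varepsilon/2$. □

### 4.4 Proof of Theorem 2.1 for $d\ge3$

By Lemma 4.2, we may assume $h\le T^{-1/(2d)}$. Put

$$\lambda=Th^{d-2},\qquad L=\log(1/h),\qquad\rho=T^{-1/(4d)},\qquad R=\rho/h.$$

A *cloud* of intensity $u$, seen from a closed ball $B$, is a Poisson process of unstopped Brownian paths with initial intensity $ue_B$. Here $e_B$ is the equilibrium measure of $B$ in $\mathbb R^d$. By (F2), these descriptions are consistent as $B$ varies. Clouds are the Brownian interlacements of Sznitman [23].

**Lemma 4.10** *For each $\varepsilon\in(0,1)$ there is $\kappa$ with the following property. Let $o_i\in\mathcal C$ be deterministic points at mutual distances greater than $2\kappa^2\rho$. Then $X$ can be coupled with clouds $\omega_i^\pm$ of intensities $(1\pm\varepsilon)Tf(o_i)$, the $\omega_i^-$ being independent. With probability $1-o(1)$, for every $i$, the occupation measure of $(X_t)_{0\le t\le T}$ on $B(o_i,\rho)$ lies between those of $\omega_i^-$ and $\omega_i^+$.*

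**Proof of Lemma 4.10** Put $\varepsilon'=\varepsilon/100$, and choose $\kappa$ so that (4.4) is within $\varepsilon'$ of $1$. Consider the crossings of $B(o_i,\kappa^2\rho)$, and let $n_i=\mathrm{cap}\,Tf(o_i)\asymp T\rho^{d-2}$. There are $O(\rho^{-d})$ balls, so $\sum_i1/n_i\to0$.

Lemmas 4.1 and 4.3 and Chebyshev's inequality give the following, with probability $1-o(1)$ and for all $i$. The crossings with ranks in $(\varepsilon'n_i,(1-\varepsilon')n_i]$ take place within $[0,T]$, and none with rank above $(1+\varepsilon')n_i$ starts before $T$.

Condition on all endpoints. A crossing lasts longer than $\rho$ with probability at most $Ce^{-c/\rho}$. On shorter crossings, the density (4.3) is $1+o(1)$. Up to a total variation error $o(1)$, the relevant traces are therefore independent, with densities within $2\varepsilon'$ of $1$ on nonempty traces.

By (F4), the nonempty traces in the first family contain a Poisson process with intensity $(1-10\varepsilon')n_iQ$. Those among the first $(1+\varepsilon')n_i$ are contained in one with intensity $(1+10\varepsilon')n_iQ$. Each inclusion fails with probability $O(1/n_i)$. These Poisson processes are independent for different $i$, since their conditional laws do not depend on the endpoints.

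A cloud of intensity $u$ makes a compound Poisson number of crossings, with mean $u\,\mathrm{cap}$ and variance of the same order. The same argument therefore places the traces of $\omega_i^-$ inside the smaller Poisson process, and the larger Poisson process inside the traces of $\omega_i^+$. Glue these couplings. □

Rescale space by $h$ and time by $h^2$. Intensity $T$ becomes $\lambda$, and $\lambda\hat f_T$ becomes $\mathcal L(y)=\sum_\omega\int K(y-\omega_t)dt$. Write $\mathbb P_u$ for the law of a cloud of intensity $u$. For a level $s$, put

$$\Phi(u)=\mathbb P_u\Big(\max_{|y|\le R/2}\mathcal L(y)\ge s\Big),\qquad E_x=\Big\{\max_{x+[0,1]^d}\mathcal L\ge s\Big\},\quad x\in\mathbb Z^d.$$

Clearly $\Phi(u)\le CR^d\,\mathbb P_u(E_0)$.

Let $A\subset\mathcal C$ be a fixed set contained in a ball of radius $\delta$, with $\sup_Af<\alpha$. Cover $A$ by $C(\delta/\rho)^d$ balls of radius $\rho/2$, split into boundedly many separated families. Lemma 4.10 gives

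$$\mathbb P\Big(\sup_A\lambda\hat f_T\ge s\Big)\le C\delta^dh^{-d}\,\mathbb P_{\alpha\lambda}(E_0)+o(1). \tag{4.12}$$

If $0<\beta<f(\Theta)$, using $c\rho^{-d}$ separated balls near $\Theta$ gives

$$\mathbb P\Big(\max_{\mathcal C}\lambda\hat f_T<s\Big)\le\exp\big(-c\rho^{-d}\Phi(\beta\lambda)\big)+o(1). \tag{4.13}$$

**Exponential estimates.** Let $G$ be the Green operator, $\nu$ the intensity measure of the paths in a cloud of intensity $1$, and $B_x=\bar B(x,2d)$. For bounded $F\ge0$ with compact support, Kac's moment formula gives

$$\Lambda_F(\theta):=\nu\big(e^{\theta\int F}-1\big)=\sum_{n\ge1}\theta^n\big\langle\sqrt F,(\sqrt FG\sqrt F)^{n-1}\sqrt F\big\rangle,$$

where $\int F$ is the integral along the path. The sum of these integrals over a cloud has moment generating function $e^{u\Lambda_F}$.

Let $1/\theta_*$ be the top eigenvalue of the compact positive operator $\sqrt KG\sqrt K$. It has a nonnegative eigenfunction. The spectral expansion of $\Lambda=\Lambda_K$ shows that $\nu(\int K>s)$ is a positive combination of exponentials in $s$, with

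$$\nu\big(\textstyle\int K>s\big)\ge ce^{-\theta_*s}. \tag{4.14}$$

Each function $K(y-\cdot)$, $y\in[0,1]^d$, is bounded by one of finitely many functions $F_i$ supported in $B_0$. These can be taken as close as we wish to translates of $K$, in the uniform norm. For $\theta<\theta_*$, $\Lambda_{F_i}(\theta)$ is then close to $\Lambda(\theta)$. For the sum of two distant translates, the off-diagonal blocks of the operator tend to zero in norm. Chernoff's bound therefore gives, for all $0<\theta<\theta_*$ and $\eta>0$, and with $C=C(\theta,\eta)$,

$$\mathbb P_u(E_0)\le Ce^{-\theta s+u(\Lambda(\theta)+\eta)},\qquad\mathbb P_u(E_0\cap E_x)\le Ce^{-2\theta s+2u(\Lambda(\theta)+\eta)}\quad(|x|\ge C). \tag{4.15}$$

**Lemma 4.11** *Let $w_{k,n}$ be the $\mathbb P_u$-probability that $E_0$ occurs, that $k$ paths hit $B_0$, and that they make $n$ crossings in all from $\partial B_0$ to $\partial(2B_0)$. Then, for $1\le k<n$,*

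$$w_{k+1,n}\asymp\frac{u(n-k)}{k(k+1)}\,w_{k,n}.$$

**Proof of Lemma 4.11** List the crossings path by path. Each of the $n-1$ links between successive crossings is either a return of the same path or a *break*, that is, an escape followed by a new uniform start. Both transition kernels have densities bounded above and below. The event $E_0$ depends only on the crossings. So turning one return into a break changes the probability by a factor bounded above and below.

A pattern with $k-1$ breaks can be changed in $n-k$ ways, and a pattern with $k$ breaks arises in $k$ ways. The Poisson weights contribute a factor proportional to $u/(k+1)$. □

**Sufficiency.** Assume $\lambda L\to\infty$, so that $L\le C\log T$. Let $A$ be the complement in $\mathcal C$ of a neighbourhood of $\Theta$, and choose $\sup_Af<\alpha<\beta<f(\Theta)$. By (4.12) and (4.13), it suffices to find $s$ with

$$h^{-d}\,\mathbb P_{\alpha\lambda}(E_0)\to0,\qquad\rho^{-d}\Phi(\beta\lambda)\to\infty. \tag{4.16}$$

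We may pass to a subsequence along which $\lambda/L$ converges in $[0,\infty]$.

If $\lambda/L\to\infty$, take $s=(\alpha+\beta)\lambda/2$. Since $\Lambda'(0)=1$, (4.15) gives $\mathbb P_{\alpha\lambda}(E_0)\le Ce^{-c\lambda}$. The law of large numbers gives $\Phi(\beta\lambda)\to1$. This proves (4.16).

In the other cases we verify the first part of (4.16), together with

$$h^{-d}\,\mathbb P_{\beta\lambda}(E_0)\to\infty,\qquad\mathbb P_{\beta\lambda}(E_0\cap E_x)\le e^{\eta L}\,\mathbb P_{\beta\lambda}(E_0)^2\quad(|x|\ge C_\eta), \tag{4.17}$$

for every $\eta>0$ and large $T$. The second moment inequality then gives

$$\Phi(\beta\lambda)\ge c_\eta\min\{R^d\,\mathbb P_{\beta\lambda}(E_0),e^{-\eta L}\}.$$

Since $\rho^{-d}=T^{1/4}$, a small $\eta$ gives the second part of (4.16).

Suppose that $\lambda/L\to c_*\in(0,\infty)$. Put $\Lambda^*_\beta(\sigma)=\sup_{\theta\ge0}(\theta\sigma-\beta\Lambda(\theta))$. This function increases continuously from $0$ to $\infty$ on $[\beta,\infty)$, and $\Lambda_\alpha^*>\Lambda_\beta^*$ there. Choose $\sigma>\beta$ with $\Lambda_\beta^*(\sigma)<d/c_*<\Lambda_\alpha^*(\sigma)$, and take $s=\sigma\lambda$. Cramér's theorem for $\mathcal L(0)$ and (4.15) give the required bounds.

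Suppose finally that $\lambda/L\to0$. By Lemma 4.4, choose $s$ with

$$\mathbb P_{\alpha\lambda}(E_0)\,\mathbb P_{\beta\lambda}(E_0)=h^{2d}.$$

Since $\lambda\ge1/L$ eventually, (4.14) and (4.15) show that both probabilities are $e^{-\theta_*s+o(L)}$, with $s\sim dL/\theta_*$. They also give the second part of (4.17). It remains to show that the ratio of the two probabilities tends to infinity.

Killing on $\partial(2B_0)$ lowers the Green function on $B_0\times B_0$ by at least a positive constant. It therefore strictly lowers the top eigenvalue. By (F5), there is $\theta'>\theta_*$ such that $e^{\theta'\int F_i}$ has bounded mean over one crossing, uniformly in the starting point. Hence, for small $\varepsilon$,

$$\mathbb P_{\alpha\lambda}(E_0,\ n\le\varepsilon s)\le C^{1+\varepsilon s}e^{-\theta's}=o\big(\mathbb P_{\alpha\lambda}(E_0)\big).$$

For $n>\varepsilon s$, Lemma 4.11 gives $w_{k+1,n}\ge2w_{k,n}$ for $k\le2k_0$, where $k_0=c\sqrt{\lambda s}$. Note that $k_0/(1+\lambda)\to\infty$. Thus $\mathbb P_{\alpha\lambda}(k\ge k_0\mid E_0)\to1$. The Poisson likelihood ratio now gives

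$$\frac{\mathbb P_{\beta\lambda}(E_0)}{\mathbb P_{\alpha\lambda}(E_0)}\ge\frac12(\beta/\alpha)^{k_0}e^{-C\lambda}\to\infty.$$

This proves sufficiency.

**Necessity.** Assume that $\lambda L$ is bounded along a subsequence. Then $\lambda\to0$ and $L\ge c\log T$. Take $\alpha=2f(\Theta)$ and $\beta=f(\Theta)/2$.

Let $\varpi=\nu(E_0)$, where the event is evaluated on a single path. Choose $s$ with $\varpi=h^2/T$, so that $\lambda\varpi=h^d$. By (4.14) and (F5), $ce^{-\theta_*s}\le\varpi\le Ce^{-cs}$. Hence $s\asymp L$, and $\lambda s$ is bounded.

At intensity $\alpha\lambda$, Lemma 4.11 gives $\sum_kw_{k,n}\le e^{C\lambda n}w_{1,n}$. Also $\sum_nw_{1,n}\le\alpha\lambda\varpi$ and $w_{1,n}\le C\lambda e^{-cn}$. Splitting the sum over $n$ at a large multiple of $s$, we obtain

$$\mathbb P_{\alpha\lambda}(E_0)\le C\lambda\varpi=Ch^d. \tag{4.18}$$

Next put $\theta=3\theta_*/4$. We claim that, for large $|x|$,

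$$\nu(E_0\cap E_x)\le C|x|^{2-d}\varpi^2+C|x|^{4-2d}e^{-2\theta s}. \tag{4.19}$$

Split the path into successive sojourns, each running from a visit to one of $B_0,B_x$ until the next visit to the other. If there are only two sojourns, apply the strong Markov property when the first of the two events is achieved. The entrance law on the other ball has density at most $C|x|^{2-d}$. This gives the first term.

For the remaining case, let $\tau$ be the hitting time of $B_x$. Use the identity

$$e^{\theta\int_0^\tau F_i}=1+\theta\int_0^\tau F_i(W_t)e^{\theta\int_0^tF_i}dt.$$

The Markov property at time $t$ and (F5) give

$$\sup_{z\in B_0}\mathbb E_z\big[e^{\theta\int_0^\tau F_i};\tau<\infty\big]\le C|x|^{2-d}.$$

By Chernoff's bound, paths with $m$ sojourns contribute at most $C(C|x|^{2-d})^{m-1}e^{-2\theta s}$. Summing over $m\ge3$ proves (4.19).

Now $R^2\varpi=\rho^2/T\le1$ and $e^{-2\theta s}\le C\varpi^{3/2}$. Therefore

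$$\sum_{|x|\le R}\nu(E_0\cap E_x)\le C\big(\varpi+R^2\varpi^2+R\varpi^{3/2}\big)\le C\varpi.$$

The Cauchy–Schwarz inequality gives $\nu(\bigcup_{|x|\le R/4}E_x)\ge cR^d\varpi$. Hence

$$\Phi(\beta\lambda)\ge1-e^{-c\lambda R^d\varpi}\ge c\rho^d.$$

Combine this with (4.13), and combine (4.18) with (4.12) for $A=B(\Theta,\delta)$. Along the subsequence,

$$\limsup\mathbb P(|\hat\Theta_T-\Theta|<\delta)\le e^{-c}+C\delta^d.$$

The right side is less than one for small $\delta$. So $\hat\Theta_T$ is not consistent. □

## 5 Appendix

The following known facts are used above.

**(F1)** If $q\in L^2(\mu)$ and $|\mu(qu)|\le A\|\nabla u\|_{L^2(\mu)}$ for all smooth compactly supported $u$, then $\mathbb E(\int_{\mathcal I}q(X_t)dt)^2\le4A^2|\mathcal I|$. This is the spectral variance bound for reversible processes [14].

**(F2)** Let $B'\subset B$ be closed balls in a ball $D$, or in $D=\mathbb R^d$ when $d\ge3$. Start Brownian motion from the equilibrium measure of $B$ relative to $D$, and kill it on $\partial D$. Its hitting measure on $B'$ is the equilibrium measure of $B'$ [19]. In the plane these measures are conformally invariant. For concentric discs with ratio of radii $e^{-m}$, the measure is uniform, with mass $\pi/m$.

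**(F3)** Consider Brownian motion in a ball of radius $\rho$, conditioned on its exit point. Its lifetime $\tau$ satisfies $\mathbb Ee^{c\tau/\rho^2}\le2$, uniformly in the starting and exit points [7].

**(F4)** Let $\varphi_1,\dots,\varphi_n$ be probability densities with respect to a probability $Q$ on a standard Borel space. One can construct a Poisson process of pairs $(z,v)$ with intensity $Q\otimes dv$, $v\ge0$, and independent standard exponential variables $\xi_k$, with the following property. The first coordinates of the pairs with $v\le\sum_k\xi_k\varphi_k(z)$ are, in a suitable order, independent with laws $\varphi_kQ$ [18, Sect. 4].

**(F5)** Let $G$ be the Green operator of Brownian motion in a ball, or in $\mathbb R^d$ with $d\ge3$. Let $F\ge0$ be bounded with compact support. If $\theta\|\sqrt FG\sqrt F\|<1$, then $\sup_z\mathbb E_ze^{\theta\int F}<\infty$. This follows from Kac's formula and the gauge theorem [7].

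## References

1. Alves, C., Popov, S.: Conditional decoupling of random interlacements. *ALEA* **15** (2018)
2. Amorino, C., Gloter, A.: Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes. arXiv:2110.02774
3. Arias-Castro, E., Qiao, W., Zheng, L.: Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. arXiv:2104.07870
4. Bosq, D.: *Nonparametric Statistics for Stochastic Processes*. Springer, New York (1998)
5. Bouzebda, S., Didi, S.: Some asymptotic properties of kernel regression estimators of the mode for stationary and ergodic continuous time processes. *Rev. Mat. Complut.* **34**, 811–852 (2021)
6. Bramson, M., Zeitouni, O.: Tightness for a family of recursion equations. *Ann. Probab.* **37**, 615–653 (2009)
7. Chung, K.L., Zhao, Z.: *From Brownian Motion to Schrödinger's Equation*. Springer, Berlin (1995)
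8. Comets, F., Gallesco, C., Popov, S., Vachkovskaia, M.: On large deviations for the cover time of two-dimensional torus. *Electron. J. Probab.* **18** (2013)
9. Dalalyan, A., Reiß, M.: Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Relat. Fields* **137**, 25–47 (2007)
10. Dembo, A., Peres, Y., Rosen, J., Zeitouni, O.: Thick points for spatial Brownian motion: multifractal analysis of occupation measure. *Ann. Probab.* **28**, 1–35 (2000)
11. Dembo, A., Peres, Y., Rosen, J., Zeitouni, O.: Thick points for planar Brownian motion and the Erdős–Taylor conjecture on random walk. *Acta Math.* **186**, 239–270 (2001)
12. Eddy, W.F.: Optimum kernel estimators of the mode. *Ann. Stat.* **8**, 870–882 (1980)
13. Grund, B., Hall, P.: On the minimisation of $L^p$ error in mode estimation. *Ann. Stat.* **23**, 2264–2284 (1995)
14. Kipnis, C., Varadhan, S.R.S.: Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Commun. Math. Phys.* **104**, 1–19 (1986)
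15. Klemelä, J.: Adaptive estimation of the mode of a multivariate density. *J. Nonparametr. Stat.* **17**, 83–105 (2005)
16. Newman, C.M.: A surface view of first-passage percolation. In: *Proceedings of the International Congress of Mathematicians (Zürich, 1994)*, pp. 1017–1023. Birkhäuser, Basel (1995)
17. Parzen, E.: On estimation of a probability density function and mode. *Ann. Math. Stat.* **33**, 1065–1076 (1962)
18. Popov, S., Teixeira, A.: Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* **17**, 2545–2593 (2015)
19. Port, S.C., Stone, C.J.: *Brownian Motion and Classical Potential Theory*. Academic Press, New York (1978)
20. Romano, J.P.: On weak convergence and optimality of kernel density estimates of the mode. *Ann. Stat.* **16**, 629–647 (1988)
21. Rosen, J.: Tightness for thick points in two dimensions. arXiv:2203.14394
22. Strauch, C.: Adaptive invariant density estimation for ergodic diffusions over anisotropic classes. *Ann. Stat.* **46**, 3451–3480 (2018)
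23. Sznitman, A.-S.: On scaling limits and Brownian interlacements. *Bull. Braz. Math. Soc.* **44**, 555–592 (2013)
24. Tsybakov, A.B.: *Introduction to Nonparametric Estimation*. Springer, New York (2009)
25. Ziegler, K.: On the asymptotic normality of kernel regression estimators of the mode in the nonparametric random design model. *J. Stat. Plan. Inference* **115**, 123–144 (2003)
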